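\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Uf}{\overrightarrow{\mathbf{U}}}
\newcommand{\Ub}{\overleftarrow{\mathbf{U}}}
\newcommand{\Ug}{\bar{\mathbf{U}}^{\theta}}
\newcommand{\BM}{\mathbf{W}}
\newcommand{\ts}{\tilde{\mathsf{s}}}
\newcommand{\tA}{\tilde A}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Si}{\Sigma_{\infty}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
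\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Wasserstein Convergence\\ for Critically Damped Langevin Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models based on Critically-damped Langevin Diffusions (CLDs) add a velocity to the data and inject noise mainly, or only, through that velocity. Strasman et al.\ bounded their sampling error in the Wasserstein metric when the data distribution is a Lipschitz perturbation of a strongly log-concave law. In this paper, we give a short proof of their theorem under the same assumptions. We write the Jacobian of the modified score as a single covariance, in which no cancellation has to be tracked. One application of the Cauchy--Schwarz inequality then bounds it at all times, for degenerate and elliptic noise alike, and one coupling concludes. The argument also improves the discretization error from order $\sqrt h$ to the optimal order $h$, and it identifies the step sizes for which the bound is uniform in the time horizon.
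\end{abstract}

\section{Introduction}

Generative models that learn to undo a noising process \cite{sohl,ho,song} have become a standard tool in machine learning. A substantial theory now describes how far their output lies from the data distribution.

\paragraph{Score-based Generative Models (SGMs).}
An SGM simulates the time reversal of a diffusion started from the data. It does so with an approximate initial law, a learned score and a positive step size $h$. The resulting error has been bounded in total variation and Kullback--Leibler divergence \cite{chen,benton,conforti}, and in the Wasserstein distance $\Wc_2$ \cite{wang,arsenyan,stephanovitch,koike}. For the usual Ornstein--Uhlenbeck noising, the last four works obtain a discretization error of first order, up to logarithmic factors.

\paragraph{Critically-damped Langevin Diffusion (CLD).}
The models of \cite{dockhorn} use a kinetic forward process whose noise is degenerate. Guarantees in divergence for this process appear in \cite{chen,conforti}. The Wasserstein theory is due to Strasman, Surendran, Boyer, Le Corff, Lemaire and Ocello \cite{cld}, who also allow a noise of intensity $\varepsilon\ge0$ on the position. Their main result \cite[Theorem 3.1]{cld} is the bound \eqref{eq:original} below, and theirs is the only proof of it that we know. It estimates the Hessian of the log-density from above and from below, separately for small and large times, and reaches $\varepsilon=0$ by a limit. It then runs three couplings in a twisted norm, one of which is split into six terms.

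\paragraph{Contributions.}
We prove \eqref{eq:original} with one Hessian estimate and one coupling in the Euclidean norm. The proof needs no asymptotic expansion, no splitting of the time axis, no limit in $\varepsilon$ and no Fokker--Planck computation. Besides basic stochastic calculus, it uses two classical results, both stated in Section~\ref{sec:background}: time reversal and Gaussian concentration. No result of \cite{cld} is used. The conclusion is stronger than \eqref{eq:original}, since $\sqrt h$ is replaced by $h$.

Several ideas come from earlier work. From \cite{cld} we keep the view of the backward drift as a stable linear map plus a remainder whose Lipschitz constant is integrable in time (see also \cite{wang}). The modified score and its martingale structure are used in \cite{conforti}; see also \cite{benton}. Gaining half an order from the orthogonality of local errors is classical \cite{milstein}, and it is applied to SGMs in \cite{arsenyan,koike}. That the posterior law is again a Lipschitz perturbation of a strongly log-concave law is the starting point of \cite{brigati}. Sharing two derivatives between the initial datum and the kernel is a Bismut-type device, used for log-Lipschitz perturbations in \cite{fathi}. Our observation is that, for CLDs, this device makes crude variance bounds sufficient.

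\section{Notation and Background}
\label{sec:background}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preccurlyeq$ for the order on symmetric matrices, and $\Id$ for the identity of $\R^{2d}$. For random vectors, $\Lc(X)$ is the law of $X$, $\|X\|_{L_2}^2=\E\|X\|^2$, and $\Cov(X,Y)=\E[(X-\E X)(Y-\E Y)^\top]$. The letter $C$ stands for a positive constant that may change from line to line and depends only on the parameters $a,\sigma,\varepsilon,v,\alpha,L,L_0$ introduced below. In particular, $C$ does not depend on $d$, $T$ or $h$. The matrices defining the dynamics have the form $K\otimes\Id_d$ with $K$ of size $2\times2$, so their norms do not depend on $d$.

\paragraph{Kinetic Ornstein--Uhlenbeck.}
Fix $a,\sigma,v>0$ and $\varepsilon\ge0$. The forward process $\Uf_t=(\overrightarrow X_t,\overrightarrow V_t)\in\R^{2d}$ starts from $\pi_0=\pi_{\rm data}\otimes\Nc(0,v^2\Id_d)$ and solves
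\begin{equation*}
\rmd\Uf_t=A\Uf_t\,\rmd t+\Se\,\rmd B_t,\qquad
A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix}\otimes\Id_d,\qquad
\Se=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix}\otimes\Id_d .
\end{equation*}
For $t>0$, its transition kernel is a nondegenerate Gaussian, even if $\varepsilon=0$. The density $p_t(u)$ of $\Uf_t$ is therefore positive and smooth in $(t,u)$. The stationary law is $\pi_\infty=\Nc(0,\Si)$, with density $p_\infty$, where
\begin{equation}
\label{eq:lyapunov}
\Si=\frac14\begin{pmatrix}a\sigma^2+5\varepsilon^2/a&-2\varepsilon^2/a^2\\-2\varepsilon^2/a^2&\sigma^2/a+\varepsilon^2/a^3\end{pmatrix}\otimes\Id_d\succ0
\qquad\text{solves}\qquad A\Si+\Si A^\top=-\Se^2 .
\end{equation}

\paragraph{Time reversal.}
Fix $T>0$, set $\Ub_t=\Uf_{T-t}$, and let $(\mathcal F_t)$ be the filtration generated by $\Ub$. We apply \cite[Theorem 2.1]{haussmann}, which does not require ellipticity. Its hypotheses hold because the coefficients are Lipschitz and $p_t(u)$, $\nabla p_t(u)$ are locally square integrable on $(0,T]\times\R^{2d}$. Together with L\'evy's characterization, it gives, on $[0,T)$,
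\begin{equation}
\label{eq:backward}
\rmd\Ub_t=b_t\,\rmd t+\rmd\BM_t,\qquad b_t=-A\Ub_t+\Se^2\nabla\log p_{T-t}(\Ub_t),
\end{equation}
where $\BM$ is an $(\mathcal F_t)$-Brownian motion with covariance matrix $\Se^2$.

\paragraph{Gaussian concentration.}
Let $\nu\propto\rme^{-\varphi}$ be a probability measure on $\R^n$, with $\varphi$ $\kappa$-strongly convex for some $\kappa>0$. Then every $\lambda$-Lipschitz function $f$ with $\nu(f)=0$ satisfies
\begin{equation}
\label{eq:concentration}
\nu(\rme^{f})\le\rme^{\lambda^2/(2\kappa)} .
\end{equation}
See \cite[Proposition 5.4.1 and Corollary 5.7.2]{bgl}, or \cite{bobkov} for a proof that needs no smoothness of $\varphi$.

\section{Wasserstein Convergence of CLDs}

\subsection{Motivation}

A synchronous coupling requires a Lipschitz bound on $\Se^2\nabla\log p_t$ that is integrable at $t=0$. The usual formula for $\nabla^2\log p_t$ puts both derivatives on the Gaussian kernel. When $\varepsilon=0$, the covariance of this kernel has eigenvalues of orders $t$ and $t^3$. The formula is then a difference of two very singular terms, and a sharp anisotropic estimate is needed to see that they nearly cancel.

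We put only one derivative on the kernel, namely the one that is multiplied by $\Se$. It points in a direction in which the noise acts, so it costs only $2/\sqrt t$, whatever the value of $\varepsilon$. The other derivative falls on the initial density, where it costs a constant.

\subsection{Settings: Modified Score and Backward Discretization}

\paragraph{Modified score function.}
As in \cite{conforti,cld}, let $\tilde p_t=p_t/p_\infty$ and $\ts_t=\nabla\log\tilde p_t$. The drift in \eqref{eq:backward} becomes
\begin{equation}
\label{eq:drift}
b_t=\tA\Ub_t+\Se^2\,\ts_{T-t}(\Ub_t),\qquad \tA=-A-\Se^2\Si^{-1}=\Si A^\top\Si^{-1},
\end{equation}
where the last equality follows from \eqref{eq:lyapunov}.

\paragraph{Generative model.}
Let $N\ge1$, $h=T/N$, $t_k=kh$ and $G=\Id+h\tA$. Given an approximation $\tilde s_\theta(t,\cdot)$ of $\ts_t$, the sampler $\Ug=(\bar X^\theta,\bar V^\theta)$ is the Euler scheme
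\begin{equation}
\label{eq:sampler}
\Ug_{t_{k+1}}=G\,\Ug_{t_k}+h\Se^2\,\tilde s_\theta(T-t_k,\Ug_{t_k})+\BM_{t_{k+1}}-\BM_{t_k},
\end{equation}
with $\Ug_0\sim\pi_\infty$ independent of $\BM$. We measure the stability of its linear part by
\begin{equation*}
\Gamma=\max_{0\le n\le N}\|G^n\|+h\sum_{n=0}^{N-1}\|G^n\| .
\end{equation*}

\subsection{Assumptions}

The assumptions are those of \cite{cld}.
\begin{itemize}
\item[\bf H1] The relative Fisher information $\Ic=\E\|\ts_0(\Uf_0)\|^2$ is finite.
\item[\bf H2] The law $\pi_{\rm data}$ has a density proportional to $\rme^{-F}$, with $F$ differentiable, and:
\begin{itemize}
\item[$(i)$] $F=V+H$, where $\nabla^2V\succcurlyeq\alpha\Id_d$ for some $\alpha>0$ and $H$ is $L$-Lipschitz;
\item[$(ii)$] $\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L_0\|x-y\|^2$ for some $L_0>0$ and all $x,y\in\R^d$.
\end{itemize}
\item[\bf H3] For $0\le k<N$, $\ \|\ts_{T-t_k}(\Ug_{t_k})-\tilde s_\theta(T-t_k,\Ug_{t_k})\|_{L_2}\le M$.
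\end{itemize}
By H2$(i)$, $p_0$ is bounded by a multiple of a Gaussian density. By Lemma~\ref{lem:coarse}, $\ts_0$ grows at most linearly. Hence H1 in fact follows from H2, and the quantity
\begin{equation*}
\Lambda=\sqrt d+\|\overrightarrow X_0\|_{L_2}+\sqrt{\Ic}
\end{equation*}
is finite.

\subsection{Main Results}

\begin{theorem}
\label{th:main}
Assume H1--H3. For all $\varepsilon\ge0$, $T>0$ and $h=T/N$,
\begin{equation}
\label{eq:main}
\Wc_2\big(\pi_{\rm data},\Lc(\bar X^\theta_T)\big)\le\rme^{C\Gamma}\Big((1+T)\rme^{-aT}\,\Wc_2(\pi_0,\pi_\infty)+\sigma^2M+\Lambda h\Big).
\end{equation}
Consequently, with $c_2=a/2$ and a constant $c_1$ independent of $h$ and $M$, every step size satisfies
\begin{equation}
\label{eq:original}
\Wc_2\big(\pi_{\rm data},\Lc(\bar X^\theta_T)\big)\le c_1\rme^{-c_2T}\,\Wc_2(\pi_0,\pi_\infty)+c_1\sigma^2M+c_1\sqrt h .
\end{equation}
For any $\bar h<2/a$, the constant $c_1$ can also be chosen independent of $T$ in the range $h\le\bar h$.
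\end{theorem}

\begin{proof}
The proof rests on two estimates, established in Appendix~\ref{app:estimates}. By Proposition~\ref{prop:lipschitz}, the map $\Se^2\ts_t$ is Lipschitz with constant $\ell(t)=Ct^{-1/2}\rme^{-at/2}$. By Lemma~\ref{lem:discretization}, equation \eqref{eq:backward} holds up to time $T$, and the local errors $r_k=\int_{t_k}^{t_{k+1}}(b_t-b_{t_k})\,\rmd t$ satisfy
\begin{equation}
\label{eq:local}
\Big\|\sum_{k<n}G^{n-1-k}r_k\Big\|_{L_2}\le C\Gamma\Lambda h,\qquad 0\le n\le N .
\end{equation}

Given $\Ub_0$, draw $\Ug_0$ from an optimal coupling of $\Lc(\Uf_T)$ and $\pi_\infty$, using independent randomness. Since $\BM$ is independent of $\Ub_0$, it is independent of $\Ug_0$, and we use it to drive \eqref{eq:sampler}. Set $D_k=\Ub_{t_k}-\Ug_{t_k}$ and $\delta_k=\|D_k\|_{L_2}$. Two forward processes with the same noise differ at time $T$ by $\rme^{TA}$ times their initial difference. So, by Lemma~\ref{lem:linear}$(i)$,
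\begin{equation*}
\delta_0=\Wc_2\big(\Lc(\Uf_T),\pi_\infty\big)\le C(1+T)\rme^{-aT}\,\Wc_2(\pi_0,\pi_\infty).
\end{equation*}
Integrating \eqref{eq:backward} over one step and subtracting \eqref{eq:sampler} gives
\begin{equation*}
D_{k+1}=GD_k+h\zeta_k+r_k,\qquad \zeta_k=\Se^2\big(\ts_{T-t_k}(\Ub_{t_k})-\tilde s_\theta(T-t_k,\Ug_{t_k})\big).
\end{equation*}
The Lipschitz bound and H3 yield $\|\zeta_k\|_{L_2}\le\ell(T-t_k)\delta_k+\|\Se\|^2M$. We unroll the recursion and use \eqref{eq:local}:
\begin{equation*}
\delta_n\le\Gamma\big(\delta_0+\|\Se\|^2M+C\Lambda h\big)+\Gamma\sum_{k<n}h\,\ell(T-t_k)\,\delta_k,\qquad 0\le n\le N .
\end{equation*}
Since $\ell$ is decreasing, $\sum_{k<N}h\,\ell(T-t_k)=\sum_{j=1}^Nh\,\ell(jh)\le\int_0^\infty\ell(t)\,\rmd t\le C$. The discrete Gr\"onwall lemma now gives
\begin{equation*}
\delta_N\le\Gamma\rme^{C\Gamma}\big(\delta_0+\|\Se\|^2M+C\Lambda h\big).
\end{equation*}
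The position component of $\Ub_T$ has law $\pi_{\rm data}$, so the left-hand side of \eqref{eq:main} is at most $\delta_N$. As $\|\Se\|^2\le C\sigma^2$ and $C\Gamma\le\rme^{C\Gamma}$, this proves \eqref{eq:main}.

By Lemma~\ref{lem:linear}$(iii)$, we always have $\Gamma\le(1+T)\rme^{CT}$. Together with $h\le\sqrt{Th}$ and $(1+T)\rme^{-aT}\le C\rme^{-aT/2}$, this gives \eqref{eq:original}. If $h\le\bar h<2/a$, we use instead $\Gamma\le C(2-a\bar h)^{-2}$ and $h\le(\bar hh)^{1/2}$.
\end{proof}

\begin{remark}[Sharpness]
Neither the order $h$ nor the threshold $2/a$ can be improved. Take $\varepsilon=0$, $\pi_{\rm data}=\Nc(0,a\sigma^2\Id_d/4)$, $v^2=\sigma^2/(4a)$ and $\tilde s_\theta=0$. Then $\pi_0=\pi_\infty$ and $M=0$. By \eqref{eq:lyapunov} and induction, $\Ug_T$ is a centered Gaussian vector with covariance
\begin{equation*}
\Si+h^2\sum_{n<N}G^nK(G^n)^\top,\qquad K=\tA\Si\tA^\top\succ0 .
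\end{equation*}
For fixed $T$ and $h\to0$, the second term is equivalent to $h\int_0^T\rme^{t\tA}K\rme^{t\tA^\top}\rmd t$, so the error is of exact order $\sqrt d\,h$. For fixed $h\ge2/a$, the upper right block of $G^n$ is $-a^2nh(1-ah)^{n-1}\Id_d$, so the error tends to infinity with $T$. Thus, if \eqref{eq:original} is asserted for all $h$, as in \cite{cld}, then $c_1$ has to depend on $T$.
\end{remark}

\section{Discussion}

The degeneracy of CLDs is handled by a single inequality, Lemma~\ref{lem:linear}$(ii)$, which critical damping reduces to a statement about affine functions. The rest of the proof does not distinguish position from velocity. In \eqref{eq:main}, the dimension enters only through $\Lambda$, $M$ and $\Wc_2(\pi_0,\pi_\infty)$. We have not optimized the dependence on the other parameters. In particular, strongly log-concave and log-smooth data satisfy H2, but we do not recover the explicit constants given for that case in \cite[Theorem 3.2]{cld}. Finally, as in \cite{cld}, the score error is measured along the sampler, and not under the law used for training.

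\begin{thebibliography}{99}

\bibitem{arsenyan} V.~Arsenyan, E.~Vardanyan and A.~Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681, 2025.

\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem{bobkov} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.

\bibitem{brigati} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

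\bibitem{conforti} G.~Conforti, A.~Durmus and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

\bibitem{devolder} O.~Devolder, F.~Glineur and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.

\bibitem{dockhorn} T.~Dockhorn, A.~Vahdat and K.~Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.

\bibitem{fathi} M.~Fathi, D.~Mikulincer and Y.~Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786, 2023.

\bibitem{haussmann} U.~G.~Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.} 14, 1986.

\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{koike} Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.

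\bibitem{milstein} G.~N.~Milstein and M.~V.~Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.

\bibitem{seidman} T.~I.~Seidman. How violent are fast controls? \emph{Math. Control Signals Systems} 1, 1988.

\bibitem{sohl} J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan and S.~Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{stephanovitch} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

\bibitem{cld} S.~Strasman, S.~Surendran, C.~Boyer, S.~Le~Corff, V.~Lemaire and A.~Ocello. Wasserstein convergence of critically damped Langevin diffusions. \emph{NeurIPS}, 2025. arXiv:2511.02419.

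\bibitem{wang} X.~Wang and Z.~Wang. Wasserstein bounds for generative diffusion models with Gaussian tail targets. arXiv preprint, 2024.

\end{thebibliography}

\appendix

\section{The forward process and its posterior}

For $t\ge0$, set $E_t=\rme^{t\tA}$ and $Q_t=\Si-E_t\Si E_t^\top$. Item $(ii)$ below is an explicit instance of the minimal-energy estimates of linear control theory \cite{seidman}.

\begin{lemma}
\label{lem:linear}
For all $\varepsilon\ge0$ and $t>0$:
\begin{itemize}
\item[$(i)$] $\|\rme^{tA}\|+\|E_t\|\le C(1+t)\rme^{-at}$;
\item[$(ii)$] $0\prec Q_t\preccurlyeq\Si$ and $\|Q_t^{-1/2}E_t\Se\|\le2/\sqrt t$;
\item[$(iii)$] $\Gamma\le(1+T)\rme^{CT}$, and $\Gamma\le C(2-ah)^{-2}$ if $h<2/a$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ One checks that $(A+a\Id)^2=0$. By \eqref{eq:drift}, $J=\tA+a\Id$ also satisfies $J^2=0$. Hence $\rme^{tA}=\rme^{-at}(\Id+t(A+a\Id))$ and $E_t=\rme^{-at}(\Id+tJ)$.

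$(ii)$ By definition, $Q_t\preccurlyeq\Si$. By \eqref{eq:lyapunov} and \eqref{eq:drift}, $\tA\Si+\Si\tA^\top=-\Se^2$, so $Q_t=\int_0^tE_s\Se^2E_s^\top\rmd s$. Fix $z\ne0$. The function $P(s)=\rme^{as}\Se E_s^\top z$ is affine. It is not identically zero, because $\int_0^\infty\rme^{-2as}\|P(s)\|^2\rmd s=z^\top\Si z>0$. Thus $z^\top Q_tz=\int_0^t\rme^{-2as}\|P(s)\|^2\rmd s>0$. Writing $P(s)=p+(1-s/t)q$, we find
\begin{equation*}
\frac1t\int_0^t\|P(s)\|^2\rmd s=\|p\|^2+\langle p,q\rangle+\tfrac13\|q\|^2=\tfrac14\|p\|^2+\tfrac13\big\|q+\tfrac32p\big\|^2\ge\tfrac14\|P(t)\|^2 .
\end{equation*}
Since $\rme^{-2as}\ge\rme^{-2at}$ on $[0,t]$, this gives $z^\top Q_tz\ge\frac t4\|\Se E_t^\top z\|^2$ for all $z$, which is the claim.

$(iii)$ The first bound follows from $\|G^n\|\le\rme^{nh\|\tA\|}$. If $h<2/a$, let $\rho=|1-ah|<1$ and $\tau=h/(1-\rho)\le2/(a(2-ah))$. We have $G^n=(1-ah)^n\Id+nh(1-ah)^{n-1}J$. Since $n\rho^{n-1}\le(1-\rho)^{-1}$ and $\sum_{n\ge1}n\rho^{n-1}=(1-\rho)^{-2}$, we get $\Gamma\le(1+\tau)(1+\tau\|J\|)$.
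\end{proof}

\begin{lemma}
\label{lem:posterior}
Assume H2. For $t>0$ and $u\in\R^{2d}$, the conditional law of $\Uf_0$ given $\Uf_t=u$ has a density proportional to $\tilde p_0(y)\,\Nc(y;E_tu,Q_t)$. If $Y$ has this law, then
\begin{equation}
\label{eq:identities}
\ts_t(u)=E_t^\top\,\E[\ts_0(Y)],\qquad
\nabla\ts_t(u)=E_t^\top\,\Cov\big(\ts_0(Y),Y\big)\,Q_t^{-1}E_t .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the forward process starts from $\pi_\infty$. Then $(\Uf_0,\Uf_t)$ is Gaussian with marginals $\pi_\infty$, and $\Cov(\Uf_0,\Uf_t)=\Si\rme^{tA^\top}=E_t\Si$. By Gaussian conditioning, its density at $(y,u)$ is $p_\infty(u)\,\Nc(y;E_tu,Q_t)$. Starting from $\pi_0$ multiplies this density by $\tilde p_0(y)$. This identifies the conditional law and gives Mehler's formula
\begin{equation*}
\tilde p_t(u)=\int\tilde p_0(y)\,\Nc(y;E_tu,Q_t)\,\rmd y=\int\tilde p_0(E_tu+z)\,\Nc(z;0,Q_t)\,\rmd z .
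\end{equation*}
Differentiating the last integral gives the first identity in \eqref{eq:identities}. Up to normalization, the density of $Y$ depends on $u$ only through the factor $\exp(y^\top Q_t^{-1}E_tu)$. Differentiating the first identity therefore gives the second.

Both steps are justified by dominated convergence. Indeed, $Q_t^{-1}\succcurlyeq\Si^{-1}$ implies $\tilde p_0(y)\,\Nc(y;E_tu,Q_t)\le c\,\rme^{c\|y\|}p_0(y)$, with $c$ locally uniform in $u$. Moreover, $p_0$ has Gaussian decay, and $\ts_0$ has at most linear growth by Lemma~\ref{lem:coarse}.
\end{proof}

\section{Estimates for Theorem~\ref{th:main}}
\label{app:estimates}

\subsection{Propagation of regularity}

\begin{proposition}
\label{prop:lipschitz}
Assume H2. For all $\varepsilon\ge0$, $t>0$ and $u\in\R^{2d}$,
\begin{equation*}
\|\Se^2\nabla\ts_t(u)\|\le C\,t^{-1/2}\rme^{-at/2} .
\end{equation*}
\end{proposition}

\begin{proof}
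Let $Y$ be as in Lemma~\ref{lem:posterior}. Its density at $y=(x,w)$ is proportional to $\rme^{-\varphi(y)-H(x)}$, where
\begin{equation*}
\varphi(y)=V(x)+\frac{\|w\|^2}{2v^2}-\frac12y^\top\Si^{-1}y+\frac12(y-E_tu)^\top Q_t^{-1}(y-E_tu).
\end{equation*}
Let $\kappa$ be the largest number in $(0,1]$ with $\min\{\alpha,v^{-2}\}\Id\succcurlyeq\kappa\Si^{-1}$. Since $\Si^{-1}\preccurlyeq Q_t^{-1}$,
\begin{equation*}
\nabla^2\varphi\succcurlyeq Q_t^{-1}-(1-\kappa)\Si^{-1}\succcurlyeq\kappa\,Q_t^{-1}.
\end{equation*}
Hence $Z=Q_t^{-1/2}Y$ satisfies the hypotheses of Lemma~\ref{lem:variance} with constants $\kappa$ and $\lambda=L\|\Si\|^{1/2}$, which depend neither on $t$ nor on $u$.

Let $\xi$ be a unit vector. By Lemma~\ref{lem:coarse} and $Q_t\preccurlyeq\Si$, the function $g(z)=\langle\xi,\ts_0(Q_t^{1/2}z)\rangle$ satisfies $|g(z)-g(z')|\le C(1+\|z-z'\|)$, and so does $z\mapsto\langle\xi,z\rangle$. Lemma~\ref{lem:variance} gives $\Var\langle\xi,\ts_0(Y)\rangle\le C$ and $\Var\langle\xi,Z\rangle\le C$. By the Cauchy--Schwarz inequality, $\|\Cov(\ts_0(Y),Z)\|\le C$. Now \eqref{eq:identities} and Lemma~\ref{lem:linear} yield
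\begin{equation*}
\|\nabla\ts_t(u)\,\Se\|\le\|E_t\|\,\big\|\Cov(\ts_0(Y),Z)\big\|\,\big\|Q_t^{-1/2}E_t\Se\big\|\le\frac{C(1+t)\rme^{-at}}{\sqrt t}.
\end{equation*}
The matrix $\nabla\ts_t(u)$ is a Hessian, hence symmetric, so $\|\Se^2\nabla\ts_t(u)\|\le\|\Se\|\,\|\nabla\ts_t(u)\Se\|$.
\end{proof}

\subsection{Discretization error}

\begin{lemma}
\label{lem:discretization}
Assume H1 and H2. Then \eqref{eq:backward} holds on $[0,T]$, and \eqref{eq:local} is satisfied.
\end{lemma}

\begin{proof}
For $t<T$, let $S_t=\ts_{T-t}(\Ub_t)$. The first identity in \eqref{eq:identities} and the Markov property give
\begin{equation*}
S_t=E_{T-t}^\top m_t,\qquad m_t=\E\big[\ts_0(\Uf_0)\,\big|\,\Uf_{T-t}\big]=\E\big[\ts_0(\Uf_0)\,\big|\,\mathcal F_t\big].
\end{equation*}
Thus $m$ is a martingale with $\E\|m_t\|^2\le\Ic$, and it is continuous because $S$ is. By martingale convergence, $m$, $S$ and $b=\tA\Ub+\Se^2S$ extend continuously to $t=T$, and so does \eqref{eq:backward}.

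The vector $\Uf_t-\rme^{tA}\Uf_0$ is centered with covariance at most $\Si$. With Lemma~\ref{lem:linear}$(i)$, it follows that $\Ub_t$, $S_t$ and $b_t$ have $L_2$-norm at most $C\Lambda$. By the product rule,
\begin{equation}
\label{eq:db}
\rmd b_t=\big(\tA b_t-\Se^2\tA^\top S_t\big)\rmd t+\tA\,\rmd\BM_t+\Se^2E_{T-t}^\top\,\rmd m_t .
\end{equation}
Integration by parts gives $r_k=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\rmd b_t$. Therefore
\begin{equation*}
\sum_{k<n}G^{n-1-k}r_k=\int_0^{t_n}\Phi(t)\,\rmd b_t,\qquad\Phi(t)=(t_{k+1}-t)\,G^{n-1-k}\quad\text{for }t\in(t_k,t_{k+1}].
\end{equation*}
The function $\Phi$ is deterministic. By the definition of $\Gamma$, both $\sup\|\Phi\|$ and $\int\|\Phi\|$ are at most $\Gamma h$, and hence so is $(\int\|\Phi\|^2)^{1/2}$. We apply Minkowski's inequality to the first term of \eqref{eq:db} and It\^o's isometry to the other two:
\begin{equation*}
\Big\|\int_0^{t_n}\Phi\,\rmd b\Big\|_{L_2}\le C\Lambda\int\|\Phi\|+C\sqrt d\,\Big(\int\|\Phi\|^2\Big)^{1/2}+C\sqrt{\Ic}\,\sup\|\Phi\|\le C\Gamma\Lambda h .\qedhere
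\end{equation*}
\end{proof}

\section{Technical Lemmata}

The first lemma says that the initial score is Lipschitz up to an additive constant. It adapts the standard proof that a convex and semiconcave function has a Lipschitz gradient; compare the inexact oracles of \cite{devolder}. The second says that the additive constant is harmless for variances.

\begin{lemma}
\label{lem:coarse}
Assume H2. Then $\|\ts_0(u)-\ts_0(u')\|\le C(1+\|u-u'\|)$ for all $u,u'\in\R^{2d}$.
\end{lemma}

\begin{proof}
Let $R(x,y)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Then
\begin{equation*}
-2L\|y-x\|\le R(x,y)\le\tfrac12L_0\|y-x\|^2 .
\end{equation*}
The lower bound holds because $V$ is convex and $H$ is $L$-Lipschitz. The upper bound is H2$(ii)$ integrated along a segment. Let $r=\|y-x\|>0$ and $z=y+r\xi$, with $\xi$ a unit vector. Then
\begin{equation*}
r\,\langle\nabla F(y)-\nabla F(x),\xi\rangle=R(x,z)-R(x,y)-R(y,z)\le2L_0r^2+4Lr .
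\end{equation*}
Hence $\|\nabla F(y)-\nabla F(x)\|\le2L_0\|y-x\|+4L$. It remains to note that $\ts_0(u)=\Si^{-1}u-(\nabla F(x),w/v^2)$ for $u=(x,w)$.
\end{proof}

\begin{lemma}
\label{lem:variance}
Let $Z$ have a density proportional to $\rme^{-\varphi-\psi}$ on $\R^n$, where $\varphi$ is $\kappa$-strongly convex and $\psi$ is $\lambda$-Lipschitz. If $g:\R^n\to\R$ is measurable and $|g(z)-g(z')|\le1+\|z-z'\|$ for all $z,z'$, then
\begin{equation*}
\sqrt{\Var\,g(Z)}\le2+\frac{(1+\lambda)^2}{2\kappa} .
\end{equation*}
\end{lemma}

\begin{proof}
The inf-convolution $f(z)=\inf_{z'}\{g(z')+\|z-z'\|\}$ is $1$-Lipschitz and satisfies $g-1\le f\le g$. Let $\nu\propto\rme^{-\varphi}$. Adding constants to $g$ and $\psi$, we may assume that $\nu(f)=\nu(\psi)=0$. Jensen's inequality gives $\nu(\rme^{-\psi})\ge1$, so by \eqref{eq:concentration},
\begin{equation*}
\E\,\rme^{\pm f(Z)}\le\nu(\rme^{\pm f-\psi})\le\rme^{(1+\lambda)^2/(2\kappa)} .
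\end{equation*}
The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$. A second use of Jensen's inequality gives
\begin{equation*}
\tfrac12\exp\|f(Z)\|_{L_2}\le\cosh\|f(Z)\|_{L_2}\le\E\cosh f(Z)\le\rme^{(1+\lambda)^2/(2\kappa)} .
\end{equation*}
We conclude with $\sqrt{\Var\,g(Z)}\le1+\|f(Z)\|_{L_2}$ and $\log2\le1$.
\end{proof}

\end{document}
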